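# Single-Sensor Localization of a Hidden RF Target in Generic Right-Angled Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-cooperative RF target in an unknown bounded planar environment whose walls are ideal mirrors parallel to two known perpendicular axes. The environment may be non-convex and contain obstacles, and any number of corners may separate the target from the sensor. We prove that, for generic wall and target coordinates, the angles of arrival at a single sensor determine the target position and the entire floor plan up to scale. Uniqueness holds among all generic scenes, and among all scenes whose walls occupy no more lines than the true ones. One time difference of arrival fixes the scale. It suffices to know the exact angles in an arbitrarily narrow beam around a wall normal, and any finite number of them may be missing or spurious. Within a compact class of scenes, finitely many noisy times and angles determine a generic scene with an error linear in the noise, provided the noise is small. We also give a distributed closed-form expression for a target coordinate, which is exact in generic scenes when some sensor can reach the target by a route monotone in that coordinate.

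**Keywords:** Target localization, non-line-of-sight, angle of arrival, multi-bounce propagation, identifiability

## I. Introduction

A non-cooperative transmitter reveals neither its emission time nor the angle of departure (AOD) of its signal. A sensor network must therefore locate it from angles of arrival (AOA) and time differences of arrival (TDOA). In buildings and cities the line-of-sight (LOS) path is often blocked, and these measurements then depend on walls whose positions are also unknown.

Xu, Quitin, Leng, Tay and Razul [1] study this non-line-of-sight (NLOS) problem with one path per sensor and at most one bounce per path. They observe that the target is not identifiable without information on the reflectors. They therefore restrict the reflector orientations to a finite set, as is natural for city blocks, and assume that the orientation seen by a reference sensor is known.

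In this paper we ask what a finite set of orientations reveals when the limit on the number of bounces is removed. We treat the basic case of two perpendicular orientations. A target at the end of a winding corridor may have no path with few bounces, and the sensor does not know which walls, or how many, an arriving path has met. We show that one sensor nevertheless has enough information in almost every such environment. The reason is that paths arriving almost perpendicular to a wall reproduce the measurements of a whole line of sensors.

### A. Main Contributions

Our results concern ideal specular propagation in a bounded planar environment with horizontal and vertical walls.

- We prove that the AOAs at one sensor determine a generic floor plan and target up to scale, among generic scenes and among scenes with no more wall lines (Theorem 1). Only an arbitrarily narrow beam around a wall normal is used. For any fixed $k$, all paths with at most $k$ bounces may be discarded. One TDOA, or a second sensor without a clock, fixes the scale.
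- We give closed-form bounds on the target coordinates that unsynchronized sensors can combine by local exchanges. In generic scenes, a bound is attained under a monotone-route condition (Theorem 2).
- We prove that a finite time window determines a generic scene within a compact class, and that the error is linear in sufficiently small measurement noise (Theorem 3).

These are identifiability results. Theorems 1 and 2 use infinitely many exact measurements, and the constants in Theorem 3 depend on the scene and are not explicit.

### B. Related Works

NLOS localization from a single snapshot usually relies on single-bounce paths with AOD measurements [2], [3]. Duan et al. [4] recently included double-bounce paths, with a known transmitter, AOD measurements and a moving synchronized receiver. Their identifiability condition requires one of the two reflectors to be observed through a single-bounce path as well.

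The closest uniqueness results concern the reconstruction of rooms from echoes. Dokmanić et al. [5] recover convex polyhedra from first-order echoes. Boutin and Kemper [6] allow unknown emission times and detect the walls whose echoes reach every microphone. Reshetouski et al. [7] use directions and lengths of multi-bounce paths from one point, and give sufficient conditions for reconstructing a convex room. Sprunck et al. [8] recover a cuboid room and a source with one array, using the alignment of image sources on planes parallel to the walls. To our knowledge, no previous result covers a target behind arbitrarily many corners of an unknown floor plan, even when path lengths are given.

Several of our tools come from polygonal billiards. Unfolding and the density of trajectories are classical [9], [10], and rebuilding a surface from a return map goes back to Veech [11]. The use of Kronecker's theorem to twist parallel cylinders follows Smillie and Weiss [12]; see also Wright [13]. Algebraic independence has been used to decode unlabeled path lengths by Gkioulekas et al. [14]. Our additional step is to show that two scenes with the same angles can be twisted simultaneously, in a way that moves the sensor by the same amount in both.

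Section II gives the model. Section III states the localization results, Section IV treats noise, and Section V concludes. The theorems are proved in the appendices.

*Notations:* Points of the plane are written $z=(z_1,z_2)$. Spans and linear maps of real numbers are over $\mathbb Q$. The Hausdorff distance is $d_H$. Primes mark the objects of a second scene.

## II. System model

A *floor plan* $\Omega$ is the interior of a simple polygon, minus finitely many disjoint closed simple polygons contained in that interior. Every side, or *wall*, is horizontal or vertical. The sensor is at the origin, which lies in $\Omega$. A *scene* is a pair $S=(\Omega,q)$ with target $q\in\Omega\setminus\{0\}$. We write $\kappa S$ for its dilation by $\kappa>0$ about the sensor.

Let $a_1,\dots,a_n$ be the distinct abscissas of the vertical walls, and $c_1,\dots,c_m$ the distinct ordinates of the horizontal walls. The number of *wall lines* is $L(S)=n+m$, and the *coordinates* of the scene are
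$$\xi=(a_1,\dots,a_n,q_1,c_1,\dots,c_m,q_2).$$

A *path* is a ray traced from the sensor to the target that reflects specularly at the walls and meets no corner. It may pass through the sensor or the target on its way. If it has length $d$ and initial direction $\theta$, the sensor observes the *arrival* $(t,\theta)$ with $t=t_0+d$. Here $t_0$ is the unknown emission time, and the propagation speed is 1. The set of all AOAs $\theta$ is denoted by $\Theta(S)$. No amplitudes, bounce counts or wall labels are observed.

The *image* of a path is $(X,Y)=d(\cos\theta,\sin\theta)$, and it determines the path. If the path meets vertical walls at $a_{i_1},\dots,a_{i_k}$ and horizontal walls at $c_{j_1},\dots,c_{j_l}$, then
$$X=2\sum_{r=1}^k(-1)^{r-1}a_{i_r}+\epsilon_1q_1,\qquad Y=2\sum_{r=1}^l(-1)^{r-1}c_{j_r}+\epsilon_2q_2, \tag{1}$$
where $\epsilon=((-1)^k,(-1)^l)$ is its *parity*. In each expression the coefficients sum to 1. Successive bounces on vertical walls occur at different abscissas, and likewise for horizontal walls. A bound on the length therefore bounds the number of bounces, and by (1) only finitely many paths satisfy either bound.

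**Assumption 1.** The scene is *generic*, that is, its coordinates are algebraically independent over $\mathbb Q$.

For every layout, this holds for almost all positions of the wall lines and the target. Several walls may share a line, so doorways and aligned city blocks are allowed. Some assumption is necessary, since there are right-angled rooms with two interior points joined by no path [15], [16].

For a generic scene we treat the coordinates as indeterminates, and set
$$E_1=\operatorname{span}\{a_1,\dots,a_n,q_1\},\qquad E_2=\operatorname{span}\{c_1,\dots,c_m,q_2\}.$$
Let $\sigma_i:E_i\to\mathbb Q$ be the sum of the coefficients. Every image satisfies $\sigma_1(X)=\sigma_2(Y)=1$.

**Lemma 1.** *Under Assumption 1, let $v,\tilde v\in E_1\times E_2$ have nonzero entries. If they are parallel, then $\tilde v\in\mathbb Qv$. Distinct paths have distinct AOAs and distinct lengths.*

*Proof:* The ratio $\tilde X/X=\tilde Y/Y$ is a rational function of the abscissas alone and also of the ordinates alone, so it lies in $\mathbb Q$. For images, applying $\sigma_1$ shows that it equals 1. If two images have equal lengths, then $X^2-\tilde X^2=\tilde Y^2-Y^2$, and both sides vanish for the same reason. Applying $\sigma_1$ and $\sigma_2$ excludes changes of sign. ∎

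## III. Target localization from multi-bounce paths

### A. Localization with a single sensor

**Theorem 1.** *Let $S$ satisfy Assumption 1, and let $S'$ be a scene that is generic or has $L(S')\le L(S)$. Let $B$ be any open interval of directions containing $\pi/2$. If $\Theta(S)\cap B$ and $\Theta(S')\cap B$ differ in only finitely many elements, then $S'=\kappa S$ for some $\kappa>0$.*

Dilation preserves all angles, so the remaining ambiguity cannot be removed by AOAs at one sensor.

**Corollary 1.** *In Theorem 1, $S'=S$ if the two scenes give the same TDOA for one pair of distinct common AOAs. The same conclusion holds without any timing if the hypotheses of the theorem hold at each of two distinct known sensor positions.*

*Proof:* By Lemma 1, each AOA identifies a path and the TDOA is nonzero. Dilation multiplies it by $\kappa$, so $\kappa=1$. With two sensors, $\Omega'=p_i+\kappa_i(\Omega-p_i)$ for $i=1,2$. Comparing diameters gives $\kappa_1=\kappa_2$. Since $\Omega$ is bounded, it follows that $(1-\kappa_1)(p_1-p_2)=0$. ∎

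The proof of Theorem 1 is in Appendix A and has four steps.

1. We cut the floor plan into vertical rectangles. Steep rays imitate rays whose slope changes from one rectangle to the next, and this produces infinite columns of images.
2. The rational relations among these images show that, after one dilation, equal AOAs correspond to equal images.
3. We deduce that, for all but countably many slopes, the scenes agree for every sensor position on the vertical chord through the origin.
4. These data determine the return map to that chord, and hence the floor plan.

### B. Distributed closed-form localization

Consider sensors at known positions $p_1,\dots,p_N$, each with its own clock offset. From its own arrivals, sensor $i$ computes
$$r_i^\pm=\liminf_{t\to\infty,\ \pm\cos\theta>0}\ t\,|\cos\theta|,$$
with value $+\infty$ if there are only finitely many such arrivals. Define
$$q_1^-=\max_i\,(p_{i,1}-r_i^-),\qquad q_1^+=\min_i\,(p_{i,1}+r_i^+).$$
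In a connected network, every sensor obtains both numbers in at most $N-1$ rounds by taking maxima and minima with its neighbors.

**Theorem 2.** *In every scene, $q_1^-\le q_1\le q_1^+$. Suppose that Assumption 1 holds with the origin at some sensor $i$. If a curve in $\Omega$ leads from $p_i$ to $q$ with strictly increasing abscissa, then $q_1=q_1^+$. If such a curve has strictly decreasing abscissa, then $q_1=q_1^-$. The same statements hold for ordinates, with sine in place of cosine.*

The curve need not be a signal path, and it may wind around any number of obstacles. The proof is in Appendix B.

## IV. Stability analysis

For $\rho>0$, let $\mathcal C(L,\rho)$ be the class of pairs $(S',t_0')$ with the following properties:

- $L(S')\le L$.
- The emission time and all coordinates have absolute value at most $1/\rho$.
- Any two of $0,q_1',a_1',a_2',\dots$ are equal or at least $\rho$ apart, and likewise for the ordinates.

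The members of this class need not be generic. Every pair with at most $L$ wall lines belongs to it for small enough $\rho$.

Two pairs *$\varepsilon$-match on $[T_0,T]$* if every arrival of either one with time in $[T_0,T]$ is within $\varepsilon$, in time and in angle, of an arrival of the other.

**Theorem 3.** *Let $S$ satisfy Assumption 1, and fix $t_0$, $T_0$ and $\rho>0$. There exist $T$, $C$ and $\varepsilon_0>0$ with the following property. If $0\le\varepsilon\le\varepsilon_0$ and $(S',t_0')\in\mathcal C(L(S),\rho)$ $\varepsilon$-matches $(S,t_0)$ on $[T_0,T]$, then*
$$\|q'-q\|+|t_0'-t_0|+d_H(\partial\Omega',\partial\Omega)\le C\varepsilon. \tag{2}$$

In particular, a finite window of exact arrivals determines the scene within this class, however late the window starts. The proof is in Appendix C.

## V. Conclusion

In a generic right-angled environment with ideal reflections, the AOAs at one sensor and a single TDOA identify a hidden target and the floor plan, as the unique explanation with the fewest wall lines. We have not bounded the number of bounces required, which matters because real reflections lose power. Nor do we give an efficient algorithm for the general case. Other finite orientation sets, such as the set containing $135^\circ$ in the experiments of [1], are not covered by our proof.

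## Appendix A: Proof of Theorem 1

Throughout, $S$ is generic. If $S'$ is generic and has more wall lines, we exchange the two scenes. We may thus assume $L(S')\le L(S)$.

### A. Unfolding

Take four copies of $\overline\Omega$, called *sheets*, labeled by $\epsilon\in\{\pm1\}^2$. Glue sheets that differ only in $\epsilon_1$ along their vertical walls, and sheets that differ only in $\epsilon_2$ along their horizontal walls. The charts $(\epsilon_1z_1,\epsilon_2z_2)$ make the result a compact connected translation surface $M$. Reflex corners become cone points of angle $6\pi$, and all other points are regular.

Let $\hat p$ be the sensor in sheet $(1,1)$, and $\hat q_\epsilon$ the target in sheet $\epsilon$. Paths of parity $\epsilon$ are the straight segments from $\hat p$ to $\hat q_\epsilon$ that avoid the corners. The *displacement* of a curve is the integral of its velocity in the charts, and is invariant under homotopy with fixed ends. For a path it is the image. The computation behind (1) shows that closed curves, and curves from $\hat p$ to $\hat q_\epsilon$, have displacement in $E_1\times E_2$.

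Mark all corners and all copies of the sensor and target. A finite slope is *good* if no segment of that slope joins two marked points, possibly equal. All but countably many slopes are good. We use two classical results.

**Minimality** ([9]; see also [10]). *Let a compact connected translation surface have a finite nonempty set of marked points that includes its cone points. If no segment of slope $s$ joins two marked points, then every infinite ray of slope $s$ is dense.*

**Kronecker's theorem** ([17, Ch. XXIII], applied in the smallest rational subspace containing $\omega$). *If every integer vector orthogonal to $\omega\in\mathbb R^d$ is orthogonal to $y\in\mathbb R^d$, then $s_k\omega\to y$ modulo $\mathbb Z^d$ for some real sequence $s_k\to+\infty$.*

### B. Columns of images

Cut $\Omega$ along the lines $z_1=a_j$, $z_1=0$ and $z_1=q_1$. The pieces are open rectangles, called *cells*. A cell $e$ of width $w_e$ and height $h_e$ lifts to two cylinders in $M$, each of circumference $2h_e$. All corners lie on the cuts $z_1=a_j$.

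For a real vector $\tau=(\tau_e)$, a *$\tau$-ray* moves to the right in the charts, with slope $\tau_e/w_e$ in the cylinders over $e$. A straight ray of slope $s$ is the case $\tau=sw$. Two properties follow by induction over the cylinders crossed.

- The points where the ray crosses the cuts depend only on its starting point and on the $\tau_e$ modulo $2h_e$.
- If a finite piece of the ray avoids the corners, a small change of $\tau$ preserves its sequence of cylinders. Each crossing point moves vertically by the sum of the changes accumulated so far.

**Lemma 2.** *Suppose that the $\tau$-ray from $\hat p$ reaches $\hat q_\epsilon$ without meeting a corner, after $n_e$ crossings of each cell $e$. Let $(X,Y)$ be its displacement. Suppose that $s_k\to+\infty$ and $s_kw_e=\tau_e+2h_eN_{k,e}+o(1)$, with integers $N_{k,e}$, for every cell crossed. Then, for large $k$,*
$$(X,Y_k)=\Big(X,\ Y+2\sum_e n_eN_{k,e}h_e\Big) \tag{3}$$
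*is an image of parity $\epsilon$, and $Y_k/X=s_k+o(1)$.*

*Proof:* We have $X=\sum n_ew_e$ and $Y=\sum n_e\tau_e$, so $\tilde s_k=Y_k/X=s_k+o(1)$. Put $\tau_e^k=\tilde s_kw_e-2h_eN_{k,e}$. Then $\tau_e^k\to\tau_e$ and $\sum n_e(\tau_e^k-\tau_e)=0$. By the second property, the $\tau^k$-ray reaches $\hat q_\epsilon$ for large $k$. By the first, so does the straight ray of slope $\tilde s_k$. ∎

The next lemma supplies suitable sequences $s_k$.

**Lemma 3.** *Let $(w_e,h_e)$ be any finite list of pairs of positive numbers in the field $\mathbb Q(\xi)$. Let $D$ be a derivation of this field with $Dh_e=0$ for all $e$. For all real $s,u$, there is a sequence $s_k\to+\infty$ such that*
$$s_kw_e\to sw_e+u\,Dw_e\pmod{2h_e}\quad\text{for every }e.$$

*Proof:* Put $\omega_e=w_e/(2h_e)$. Applying $D$ to an integer relation among the $\omega_e$ gives the same relation among the $D\omega_e$. Kronecker's theorem therefore applies to $y=s\omega+uD\omega$. ∎

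Fix a good slope $s$, and follow the straight ray from $\hat p$ to the right. The vertical chord of $\Omega$ through $q$ lifts to two circles, each containing two of the points $\hat q_\epsilon$. By minimality, the ray eventually has crossed every cell, and afterwards it meets both circles infinitely often.

For each of these later meetings, and each of the two points $\hat q_\epsilon$ on the circle met, define a curve $\gamma$. It follows the ray up to the meeting, and then a shortest arc of the circle to $\hat q_\epsilon$. Let $\mathcal G$ be the family of these curves. All four parities occur in $\mathcal G$.

Take $D=\partial/\partial q_1$. Then $Dw_e$ is $1$ for cells immediately left of $z_1=q_1$, is $-1$ for cells immediately right of it, and is $0$ otherwise. No wall lies on this line, so the two contributions cancel whenever a ray passes through it. For $\tau=sw+uDw$, the $\tau$-ray therefore agrees with the straight ray on every other cut, and is shifted by $\pm u$ on this one.

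Given $\gamma\in\mathcal G$, we can thus choose $u$ so that the $\tau$-ray has the same endpoint and displacement $(X_\gamma,Y_\gamma)$ as $\gamma$. Lemmas 2 and 3 give an infinite sequence of images (3), with every $n_e\ge1$. Fix one such sequence and call it the *column of $\gamma$*. Its AOAs tend to $\pi/2$.

A set $W$ of images is *rich* if it contains infinitely many members of every column. The images with AOA in $B$ form a rich set, even after finitely many are removed.

### C. Linear relations among images

**Lemma 4.** *Let $W$ be rich, let $\ell_i:E_i\to\mathbb Q$ be linear, and put $\ell(X,Y)=\ell_1(X)+\ell_2(Y)$.*

*(a) The span of the ordinates of any infinite part of a column contains every height $h_e$.*

*(b) If $\ell$ is bounded on $W$, then $\ell_1(a_j)$ and $\ell_2(c_j)$ do not depend on $j$.*

*(c) If $\ell$ vanishes on $W$, then $(\ell_1,\ell_2)=r(\sigma_1,-\sigma_2)$ for some $r\in\mathbb Q$. In particular, the abscissas of $W$ span $E_1$ and its ordinates span $E_2$.*

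*Proof:* Along a column, (3) gives
$$\ell_2(Y_k)=s_k\sum_e\frac{n_ew_e\,\ell_2(h_e)}{h_e}+O(1).$$
If the left side is bounded for infinitely many $k$, the sum is zero. Each height is a positive difference of two of the $c_j$, so distinct heights are non-proportional linear forms in the ordinates. Their reciprocals have different poles, and are therefore linearly independent over the field generated by the abscissas. Since every $n_ew_e$ is positive, we obtain
$$\ell_2(h_e)=0\quad\text{for all }e. \tag{4}$$
Applying this to the maps $\ell_2$ that vanish on the given ordinates proves (a).

For (b), the abscissa is constant along a column, so (4) holds. By (3), $\ell$ equals $\ell(X_\gamma,Y_\gamma)$ on the whole column of $\gamma$. These values are therefore bounded as $\gamma$ ranges over $\mathcal G$.

Applying $\ell$ to displacements of closed curves gives a homomorphism $\phi:\pi_1(M)\to\mathbb Q$. Suppose that $\phi\ne0$. Its image is finitely generated, so we may rescale $\ell$ to make the image $\mathbb Z$. For any positive integer $K$, the kernel of $\phi$ modulo $K$ defines a connected cover of $M$ of degree $K$. Mark all preimages of marked points. The slope $s$ remains good, so the lifted ray is dense.

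The lifted ray thus passes arbitrarily close to each of the $K$ preimages of $\hat q_{(1,1)}$, at arbitrarily late times. Each preimage is consequently the endpoint of the lift of a curve in $\mathcal G$. The values of $\ell$ on these $K$ curves differ by nonzero integers. Since $K$ is arbitrary, this contradicts boundedness, and so $\phi=0$.

Now join two vertical walls, at $a_i$ and $a_j$, by an arc in $\Omega$. Following it in sheet $(1,1)$ and returning in sheet $(-1,1)$ gives a closed curve with displacement $(2(a_j-a_i),0)$. Hence $\ell_1(a_i)=\ell_1(a_j)$. Horizontal walls are treated in the same way. This proves (b).

For (c), let $\alpha_1,\alpha_2$ be the common values in (b). By (1),
$$\ell(X,Y)=\sum_{i=1}^2\big[\alpha_i+\epsilon_i(\ell_i(q_i)-\alpha_i)\big]. \tag{5}$$
All four parities occur in $W$. Hence $\ell_i(q_i)=\alpha_i$ and $\alpha_1+\alpha_2=0$. The spanning statements follow by taking $\ell_2=0$ or $\ell_1=0$. ∎

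### D. From angles to images

A *formal image* of $S'$ is a point whose entries are integer combinations of the abscissas $a_j',q_1'$ and of the ordinates $c_j',q_2'$, respectively, each with coefficient sum 1.

**Proposition 1.** *Let $W$ be a rich set of images of $S$, and let $L(S')\le L(S)$. Suppose that every $v\in W$ has a positive multiple $\kappa_vv$ that is a formal image of $S'$. Then, after a dilation, $S'$ is generic, and $E_i'=E_i$ and $\sigma_i'=\sigma_i$ for $i=1,2$.*

*Proof:* We first show that a dilation of $S'$ is generic. Let $F$ be the field generated by the slopes $Y/X$ of the members of $W$, and fix a cell height $h$. If $(X,Y)\in W$ belongs to a column, Lemma 4(a) gives $h/X\in F$, and hence $X/h,\,Y/h\in F$. These images form a rich set. By Lemma 4(c), $F$ contains every coordinate of $S$ divided by $h$, so its transcendence degree is at least $L(S)+1$.

On the other hand, $F$ lies in the field generated by the $L(S')+1$ ratios of the coordinates of $S'$ to a fixed nonzero one. Hence $L(S')=L(S)$ and these ratios are algebraically independent. A suitable dilation makes $S'$ generic.

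We next compare the factors $\kappa_v$. The slopes of the members of $W$ in one column span a finite-dimensional space, so they have a common denominator in $\mathbb Q[\xi']$. Each is a reduced fraction $Y'/X'$ of linear forms with $\sigma_1'(X')=1$. Thus $X'$ takes only finitely many values. We can therefore select infinitely many of these members on which $\kappa_v=X'/X_\gamma$ has a constant value $\kappa_\gamma$.

Let $U_\gamma$ be the span of both entries of the selected images. Then $\kappa_\gamma U_\gamma$ consists of linear forms in $\xi'$. If $U_\gamma\cap U_\delta$ contains two independent numbers $y,\tilde y$, then
$$\frac{\kappa_\gamma y}{\kappa_\gamma\tilde y}=\frac{\kappa_\delta y}{\kappa_\delta\tilde y}$$
is an equality of reduced fractions in $\mathbb Q(\xi')$. It follows that $\kappa_\gamma/\kappa_\delta\in\mathbb Q$.

By Lemma 4(a), every $U_\gamma$ contains all heights. If there are two distinct heights, all ratios $\kappa_\gamma/\kappa_\delta$ are therefore rational. Otherwise all cells have the same lower and upper ordinates, and $\Omega$ is a rectangle. In that case, the spaces $U_\gamma$ with $\epsilon_2=1$ all contain $h$ and $q_2$. Every other one shares $h$ and $X_\gamma$ with one of these, so the ratios are again rational.

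Dilate $S'$ so that all $\kappa_\gamma$ are rational. The selected images form a rich set, so Lemma 4(c) gives $E_i\subseteq E_i'$. Counting dimensions gives equality. The coordinates of $S'$ now form bases of $E_1$ and $E_2$, so $S'$ is still generic.

By Lemma 1, every $\kappa_v$ is rational. Hence $\sigma_1'(X)=1/\kappa_v=\sigma_2'(Y)$ for all $v=(X,Y)\in W$. Lemma 4(c) gives $\sigma_i'=r\sigma_i$ with a rational $r>0$. A final dilation by $r$ completes the proof. ∎

Under the hypothesis of Theorem 1, we apply Proposition 1 to the set $W$ of images of $S$ whose AOA lies in $B\cap\Theta(S')$. We dilate $S'$ accordingly, and it remains to prove that $S'=S$. Since $\sigma_i'=\sigma_i$, Lemma 1 shows that images of the two scenes with the same AOA coincide. Thus $W$ contains all but finitely many images of either scene with AOA in $B$.

The parities also correspond. Let $\ell_1$ be the coefficient of $q_1'$ in the basis of $E_1$ given by $S'$, and let $\ell_2=0$. On $W$ we have $\ell=\epsilon_1'$, which is bounded. By Lemma 4(b) and (5), $\epsilon_1'$ is an affine function of $\epsilon_1$. This function is not constant, because $\ell_1$ is not a multiple of $\sigma_1=\sigma_1'$. The same argument applies to the ordinates. Hence there is a fixed $\eta\in\{\pm1\}^2$ such that
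$$\epsilon'=\eta\epsilon\quad\text{on }W, \tag{6}$$
with the product taken entrywise.

### E. Moving the sensor

For real $u$, let $\hat p(u)$ be the point of $M$ reached from $\hat p$ by the vertical displacement $u$. These points form a circle $J$ over the vertical chord through the sensor.

**Proposition 2.** *Let $s$ be good for both scenes, and let $x>0$. The rightward ray of slope $s$ from $\hat p(u)$ reaches $\hat q_\epsilon$ after horizontal distance $x$ if and only if the corresponding ray from $\hat p'(u)$ reaches $\hat q'_{\eta\epsilon}$ after horizontal distance $x$.*

*Proof:* Let
$$D=\frac{\partial}{\partial q_1}+\sum_j\frac{\partial}{\partial a_j}.$$
This derivation equals $\sigma_1=\sigma_1'$ on $E_1$ and vanishes on $E_2$. In *both* scenes it therefore annihilates all heights. It takes the value $1$ on the widths of cells immediately right of $z_1=0$, the value $-1$ on those immediately left, and $0$ on all other widths. Put
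$$\tau=sw+uDw,\qquad \tau'=sw'+uDw'.$$

Suppose that the ray from $\hat p(u)$ reaches $\hat q_\epsilon$ after distance $x$. It meets no corner, since $s$ is good. The $\tau$-ray from $\hat p$ gains the extra displacement $u$ in its first cell, and later contributions cancel in pairs. It agrees with the straight ray on every cut other than $z_1=0$, and so it also reaches $\hat q_\epsilon$.

Apply Lemma 3 to the cells of both scenes together. Lemma 2 then gives images $(x,\tilde s_kx)$ of $S$ with parity $\epsilon$, where $\tilde s_k\to+\infty$ and
$$\tilde s_kw_e'\to\tau_e'\pmod{2h_e'}. \tag{7}$$
For large $k$ these images lie in $W$. By (6), they are images of $S'$ with parity $\eta\epsilon$.

Trace the $\tau'$-ray backward from $\hat q'_{\eta\epsilon}$. It agrees with the straight backward ray of slope $s$ on every cut other than $z_1=0$, so it meets no corner. By (7), its crossing points are limits of those of the backward rays of slope $\tilde s_k$. It is therefore at $\hat p'$ after distance $x$. Removing the extra displacement in its last cell shows that the straight ray is then at $\hat p'(u)$. The converse is symmetric. ∎

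### F. Recovering the floor plan

For fixed $s,x,\epsilon$, the admissible values of $u$ in Proposition 2, if any, form one residue class modulo the length of $J$. By minimality, such values exist for some $x$. Thus $J$ and $J'$ have the same length, and we identify them through $u$.

Fix a slope $s$ good for both scenes. Let $\varphi_x$ be the straight flow of that slope, parametrized by horizontal distance. Let $R(u)$ be the first return of $u\in J$ to $J$, and let $\lambda(u)$ be the horizontal distance traveled.

Each ray entering a cone point, traced backward, first meets $J$ at some point $u_j$ after a distance $x_j$. Away from these finitely many points, $R(u)-u$ and $\lambda(u)$ are defined and locally constant. At $u_j$ the map $R$ has a jump. Indeed, the cone angle is $6\pi$, so rays passing on opposite sides of the cone point follow two different outgoing rays, and these first meet $J$ at different points.

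The backward ray from $\hat q_\epsilon$ meets $J$ in a dense set. By Proposition 2, its successive meetings occur at the same positions and distances in both scenes. Hence $(R,\lambda)=(R',\lambda')$ away from a finite set, and the two maps have the same jumps $u_j$.

The distances $x_j$ agree as well. If $s$ is replaced by a nearby slope $\tilde s$, good for both scenes, the jump moves to
$$u_j-(\tilde s-s)x_j.$$
The jumps agree for all such $\tilde s$, so $x_j=x_j'$. The same argument applied to $R^{-1}$ handles the rays leaving cone points.

On the dense set of points whose whole orbit avoids the cone points, define
$$\Phi(\varphi_x(u))=\varphi_x'(u),\qquad u\in J,\ x\in\mathbb R.$$
Since the return data agree, this is a well-defined bijection onto the corresponding subset of $M'$.

Let $z$ be any regular point of $M$. Because $s$ is good, at least one of its half-orbits reaches $J$ before a cone point. Thus $z=\varphi_x(u)$ for a segment, possibly of zero length, that meets $J$ only at $u$. The distances from $J$ to the cone points agree in both directions, so the corresponding segment in $M'$ also avoids the cone points. The pair $(u,x)$ then gives local coordinates on both surfaces, and $\Phi$ is a translation near $z$. Hence $\Phi$ extends to a local translation between the sets of regular points. The same construction in reverse gives its inverse.

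We have $\Phi(\hat p)=\hat p'$, and Proposition 2 gives $\Phi(\hat q_\epsilon)=\hat q'_{\eta\epsilon}$. The group $\{\pm1\}^2$ acts on both surfaces by multiplying sheet labels, and an element $g$ has derivative $\operatorname{diag}(g)$. The local isometries $\Phi\circ g$ and $g\circ\Phi$ have the same value and derivative at $\hat q_{(1,1)}$. They coincide because the set of regular points is connected.

The points fixed by some nontrivial $g$ are exactly those on walls. Therefore $\Phi$ maps the open sheet containing $\hat p$ onto the open sheet containing $\hat p'$. In the charts, this is a local translation of $\Omega$ onto $\Omega'$ that fixes the origin, so it is the identity. It maps $q$ to $q'$. Hence $S'=S$. ∎

## Appendix B: Proof of Theorem 2

Place the origin at sensor $i$. Reflections preserve the absolute value of the horizontal velocity, so every path satisfies $|q_1|\le d|\cos\theta|$. Since $t/d\to1$, we have $r_i^\pm\ge|q_1|$. This proves the two bounds.

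Suppose that a curve with strictly increasing abscissa joins the sensor to the target. It passes through one cell in each strip between $z_1=0$ and $z_1=q_1$. Joining its successive crossing points on the cuts gives a $\tau$-ray from $\hat p$ to $\hat q_{(1,1)}$ that avoids the corners.

The widths of these cells are differences of successive abscissas. By Assumption 1, they are linearly independent over the field generated by the ordinates. The ratios $w_e/(2h_e)$ are therefore linearly independent over $\mathbb Q$. Kronecker's theorem and Lemma 2 give images $(q_1,Y_k)$ with $Y_k\to\infty$. Along these paths $t\cos\theta\to q_1$, so $r_i^+=q_1$. The other cases follow by reflecting or exchanging the axes. ∎

## Appendix C: Proof of Theorem 3

Suppose that the theorem fails. Then there are pairs $(S_k,t_{0,k})\in\mathcal C(L(S),\rho)$ that $\varepsilon_k$-match $(S,t_0)$ on $[T_0,k]$, with $\varepsilon_k\le1/k$, and for which the left side of (2) exceeds $k\varepsilon_k$.

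The *type* of a scene records the order of its abscissas and of its ordinates, including $0$ and all ties, and which of the resulting grid rectangles lie in the floor plan. The class contains finitely many types, and each has a compact set of admissible coordinates. After passing to a subsequence, the pairs have one type and converge to a pair $(S',t_0')$ of that type.

### A. Identification of the limit

Let $(t,\theta)$ be an arrival of $S$ with $t>\max(T_0,t_0')$. The matching paths in $S_k$ have bounded length. By the separation $\rho$, they have boundedly many bounces. A subsequence meets the same walls in the same order and converges to a polygonal line in $\overline{\Omega'}$. By (1), $(X',Y')=(t-t_0')(\cos\theta,\sin\theta)$ is a formal image of $S'$. These arrivals give a rich set, so Proposition 1 shows that a dilation of $S'$ is generic.

The limiting line cannot touch a corner. If it did, its displacement $(x,y)$ up to that corner would satisfy $xY'=yX'$. Here $x$ and $y$ are integer combinations of wall coordinates alone, each with coefficient sum 1. The relation is homogeneous, so it would be a polynomial identity in the coordinates. However, the coefficient of $q_2'$ is $\pm x\ne0$ on the left and $0$ on the right. The line is also transverse to every wall, so it is a path of $S'$ with arrival $(t,\theta)$.

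Conversely, every path of $S'$ persists under small changes of the coordinates. If it arrives after $T_0$, its arrival is a limit of arrivals of $S_k$, and hence of arrivals of $S$. Only finitely many of these lie in a bounded time interval, so it is an arrival of $S$.

The two scenes thus have the same sufficiently late arrivals. Theorem 1 and Corollary 1 give $S'=S$, and then $t_0'=t_0$.

### B. The linear bound

By Lemma 4(c), we can choose finitely many paths of $S$ arriving after $T_0$ whose image abscissas span $E_1$ and whose image ordinates span $E_2$. We include two paths of one column with different values of $\cos\theta$.

For large $k$, the matching paths in $S_k$ have the same integer coefficients in (1) as the chosen paths. Indeed, these coefficients are bounded, the coordinates $\xi_k$ of $S_k$ converge to $\xi$, and the entries of $\xi$ are linearly independent.

Regard $X$ and $Y$ as linear forms in the coordinates. For each chosen path,
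$$X(\xi_k-\xi)=-(t_{0,k}-t_0)\cos\theta+O(\varepsilon_k),$$
$$Y(\xi_k-\xi)=-(t_{0,k}-t_0)\sin\theta+O(\varepsilon_k).$$
The two paths of the column have the same form $X$, so subtracting their first equations gives $t_{0,k}-t_0=O(\varepsilon_k)$. The spanning property then gives $\xi_k-\xi=O(\varepsilon_k)$. Since $S_k$ and $S$ have the same type, the left side of (2) is $O(\varepsilon_k)$. This contradicts the choice of $S_k$. ∎
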